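# Minimax-Optimal Functional Tensor SVD with Collinear Singular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional tensor singular value decomposition of Han, Shi and Zhang. Their main theorem is a local convergence result that requires nearly orthogonal components, a dense time grid and a good starting point. We give a polynomial-time estimator that needs no starting point and allows the rank to be proportional to the dimension, provided the tabular factors are well conditioned. It locates the set of singular functions with no assumption on their angles. For every component whose singular function is separated from the others at this resolution, it estimates the singular vectors at the minimax rate, which we express through the pairwise angles. In Sobolev spaces it also attains the minimax rate for the singular function. Under the original assumptions, the coherence bias and the ratio of singular values disappear from the error bounds.

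## 1 Introduction

Longitudinal studies record many features of many subjects at a sequence of times. The data form a tensor with two tabular modes and a third mode along which the entries vary smoothly. Han, Shi and Zhang (2021), henceforth HSZ, introduced the functional tensor singular value decomposition (FTSVD) to reduce the dimension of such data. Their model is
$$
\widetilde{\mathcal Y}_{ijk}=\sum_{l=1}^r\lambda_l(a_l)_i(b_l)_j\,\xi_l(s_k)+\mathcal Z_{ijs_k}+\varepsilon_{ijk},\qquad i\in[p_1],\ j\in[p_2],\ k\in[n].\tag{1}
$$
Here $\lambda_l>0$, the $a_l,b_l$ are unit vectors, and the $\xi_l$ have unit $L^2([0,1])$ norm and bounded norm in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The tensor $\mathcal Z$ is a fixed remainder, the $\varepsilon_{ijk}$ are independent $N(0,\tau^2)$, and the times $s_k$ are drawn uniformly from $[0,1]$.

Let $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\mathcal E=\sup_s\|\mathcal Z_{\cdot\cdot s}\|$. Let $\mu$ be the largest absolute inner product between distinct factors of the same mode, and let $\zeta_n$ be the critical radius of $\mathcal H$. Theorem 1 of HSZ assumes
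$$
\mu\le\frac c{\kappa^2r^2},\quad \frac n{\log^2n}\ge C\kappa(p_1+p_2),\quad \zeta_n\le\frac c{\kappa^2r},\quad \lambda_{\min}\ge C\kappa r\Big\{\mathcal E+\tau\zeta_n+\tau\sqrt{\tfrac{p_1+p_2}n}\Big\}.\tag{2}
$$
It shows that $T$ steps of power iteration, started within $c/(\kappa r)$ of a component, estimate its three factors with error at most
$$
2^{-T}+C\Big\{\frac{\mathcal E+\tau\zeta_n+\tau\sqrt{(p_1+p_2)/n}}{\lambda_{\min}}+\kappa\zeta_n+\kappa(r-1)\mu\Big\}.\tag{3}
$$

HSZ leave open how to initialize when $r>1$, and whether methods that remove the coherence term extend to functional data. There is also a less visible restriction. A ball of $\mathcal H$ holds only boundedly many nearly orthonormal functions, so (2) forces the rank to be bounded (Proposition 1). A theory for growing rank has to allow strongly collinear singular functions. This paper provides one.

### 1.1 Contributions

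First, we give a global guarantee (Theorem 1). Let $\Delta_{lm}$ be the sine of the angle between $\xi_l$ and $\xi_m$, and let $\Delta_l=\min_{m\ne l}\Delta_{lm}$. Once $\Delta_l$ exceeds an explicit resolution level, our estimate of $a_l$ has error of order
$$
\frac{\mathcal E}{\lambda_l\Delta_l}+\frac{\tau}{\lambda_l\sqrt n}\Big(p_1+\sum_{m\ne l}\Delta_{lm}^{-2}\Big)^{1/2}.
$$
In the Sobolev space of order $\alpha$, our estimate of $\xi_l$ has error of order
$$
\frac{\mathcal E}{\lambda_l}+\Big(\frac{\tau^2}{n\lambda_l^2}\Big)^{\alpha/(2\alpha+1)}+\Big(\frac{\log n}n\Big)^{\alpha},
$$
which involves none of $p_1,p_2,r,\kappa$ or the angles. The singular functions may be linearly dependent, and $n$ may be far smaller than $p_1$ and $p_2$. Corollary 1 improves (3) for every RKHS covered by HSZ.

Second, we solve the initialization problem at every rank (Theorem 2). A multiscale search returns at most $r$ functions that approximate $\{\xi_1,\dots,\xi_r\}$ in Hausdorff distance, with no gap condition.

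Third, we prove matching lower bounds around each configuration of singular values and functions (Theorem 3). Both the upper and lower bounds use a root-mean-square version of $\mathcal E$, which is never larger than $\mathcal E$.

### 1.2 Related Work

Work on *functional tensors* since HSZ has developed richer models and faster algorithms (Larsen et al., 2024; Tang, Zheng, Zhang and Priebe, 2025; Brust and Kolda, 2026). We know of no minimax rates for (1) that cover collinear singular functions.

For *tabular CP decomposition*, Han and Zhang (2023), Tang, Chhor, Klopp and Zhang (2025) and Xu and Han (2025) obtain bounds without coherence bias under incoherence conditions. For example, Xu and Han require coherence and initial error at most $c/(\kappa r)$ at order three. Auddy and Yuan (2020) give componentwise perturbation bounds for nearly orthogonal tensors. Chang et al. (2026) allow linearly independent loadings and correlated time series factors at fixed rank. Like them, we isolate a component by contracting with a dual vector. These results do not use smoothness.

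*Simultaneous diagonalization* needs only pairwise distinct factors in one mode. Its robust analysis by Bhaskara et al. (2014) loses polynomial factors in the dimension. He and Kressner (2022) obtain gap-free residual bounds for nearly commuting symmetric matrices, and He et al. (2024) study joint eigenvalues. The role of pairwise angles is known from first-order sensitivity and Cramér–Rao calculations (Afsari, 2007; Tichavský et al., 2013). We obtain finite-sample bounds with constants free of the rank.

Several of our tools are borrowed. A Gaussian contraction that isolates a component with inverse-polynomial probability is used by Anandkumar et al. (2014), Ma et al. (2016) and Schramm and Steurer (2017). Our score is a version of the subspace criterion of Kileel and Pereira (2019). Our iteration uses split-sample instruments (Angrist and Krueger, 1995), and Lemma 1 is standard kernel ridge analysis (Caponnetto and De Vito, 2007). The rate $(\log n/n)^\alpha$ is known in Sobolev approximation from random points (Krieg and Sonnleitner, 2020). The new steps are the repeated magnification in Algorithm 2 and the fixed-point analysis of Algorithm 1.

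## 2 The Model with Collinear Singular Functions

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_{\rm F}$ for the Frobenius or Hilbert–Schmidt norm. For $M\in\mathbb R^d\otimes L^2$, the two contractions are $Mf\in\mathbb R^d$ and $u^\top M\in L^2$. For an order-three tensor we abbreviate $\mathcal Tv=\mathcal T\times_2v$ and set
$$
\|\mathcal T\|_\diamond=\max\Big\{\sup_{\|u\|=1}\|\mathcal T\times_1u\|_{\rm F},\ \sup_{\|v\|=1}\|\mathcal Tv\|_{\rm F}\Big\}.
$$
The sine of the angle, $\operatorname{dist}(x,y)$, is a metric on lines and is at most $\|x-y\|/\|y\|$. Its Hausdorff distance is $d_H$. If all $r$ singular values of $[u_1,\dots,u_r]$ lie in $[\sigma_-,\sigma_+]$, then for any elements $x_l$ of a Hilbert space,
$$
\sigma_-^2\sum_l\|x_l\|^2\le\Big\|\sum_lu_l\circ x_l\Big\|_{\rm F}^2\le\sigma_+^2\sum_l\|x_l\|^2.\tag{4}
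$$

The kernel $\mathbb K$ of $\mathcal H$ is continuous with $\mathbb K(s,s)\le1$. Its eigenpairs $(\mu_k,\phi_k)$ therefore satisfy $\sum_k\mu_k\le1$. Put
$$
D(h)=\sum_k\frac{\mu_k}{\mu_k+h^2},\qquad \tau_n=\frac\tau{\sqrt n}.
$$
The radius $\zeta_n$ is the least $\zeta\ge\sqrt{\log n/n}$ such that $(n^{-1}\sum_k\mu_k\wedge x^2)^{1/2}\le\zeta x+\zeta^2$ for all $x\in(0,1]$. For the Sobolev space $W^{\alpha,2}$ with integer $\alpha\ge1$, we have $\mu_k\asymp k^{-2\alpha}$ and $D(h)\asymp h^{-1/\alpha}$ for $h\le1$.

We condition on the grid unless stated otherwise. Take $n$ divisible by four and split $[n]$ into equal folds $I_1,\dots,I_4$. Let $\|f\|_{I_j}^2=\frac4n\sum_{k\in I_j}f(s_k)^2$. With $Z_k=\mathcal Z_{\cdot\cdot s_k}$, define
$$
\mathcal E_n^2=\max_j\max\Big\{\Big\|\frac4n\sum_{k\in I_j}Z_kZ_k^\top\Big\|,\ \Big\|\frac4n\sum_{k\in I_j}Z_k^\top Z_k\Big\|\Big\}\le\mathcal E^2 .
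$$
Constants $c,C$ depend only on the number $R$ of Assumption 1 below, and also on $\mathcal H$ in statements about $\zeta_n$ or Sobolev spaces. The constant $C_0$ is chosen last and is sufficiently large.

### 2.2 Angular Gaps and Identifiability

Define
$$
\Delta_{lm}=\operatorname{dist}(\xi_l,\xi_m),\qquad\Delta_l=\min_{m\ne l}\Delta_{lm},\qquad\Gamma_l=\sum_{m\ne l}\Delta_{lm}^{-2},
$$
with $\Delta_1=1$ when $r=1$. If $\Delta_{lm}=0$, the two components merge into a rank-two matrix times one function, and their singular vectors are not identifiable. Thus some gap is needed for the vectors. Near-orthogonality, however, is impossible at large rank.

**Proposition 1.** *If $\|\xi_l\|_{\mathcal H}\le R$ for all $l$, the Gram matrix of $\xi_1,\dots,\xi_r$ has norm at least $r/R^2$. In particular, $(r-1)\mu\le1/2$ implies $r\le3R^2/2$.*

## 3 Methods for Functional Tensor SVD

The inputs are $r$, $R$, bandwidths $h'\le h\le h_0:=1/(4R)$, a confidence parameter $t\ge1$ and an iteration number $T$. All computed functions lie in $\mathbb F=\operatorname{span}\{\mathbb K(\cdot,s_k):k\in[n]\}$, equipped with the $L^2$ inner product. If a step is undefined, the output is arbitrary.

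**Smoothing and compression.** For data $y$ on fold $j$, let
$$
S_{j,h}y=\arg\min_{f\in\mathcal H}\ \|y-f\|_{I_j}^2+h^2\|f\|_{\mathcal H}^2 .
$$
Applying $S_{j,h}$ to every time series of $\widetilde{\mathcal Y}$ gives a tensor $\mathcal Y_{j,h}$. Let $\hat U$ and $\hat V$ contain the $r$ leading left singular vectors of the mode-1 and mode-2 matricizations of $\mathcal Y_{1,h_0}$. Set
$$
\mathcal T_j=\mathcal Y_{j,h}\times_1\hat U^\top\times_2\hat V^\top\in\mathbb R^r\otimes\mathbb R^r\otimes\mathbb F,\qquad j=2,3.
$$
For a tensor $\mathcal T$ of this shape, define the symmetric matrix $\Sigma$ by $v^\top\Sigma v=\|\mathcal Tv\|_{\rm F}^2$. We call $\mathcal W=\mathcal T\times_2\Sigma^{-1/2}$ the *whitening* of $\mathcal T$.

**Instrumented iteration.** Given a unit function $f_0$ near some $\xi_l$, we seek a vector $v$ for which $\mathcal T_3v$ has rank one, since such a $v$ cancels the other components. We require the rank-one residual to be orthogonal to a subspace built from the independent tensor $\mathcal T_2$.

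**Algorithm 1.**

1. Let $\mathcal W$ be the whitening of $\mathcal T_2$. Let $u_0$ be the leading left singular vector of $\mathcal W\times_3f_0$, and put $Q=I-u_0u_0^\top$.
2. For $j=2,3$ define
$$\ell_j(v)=u_0^\top(\mathcal T_jv)f_0,\qquad G_{j,f}(v)=\mathcal T_jv-\{(\mathcal T_jv)f_0\}\circ f.$$
Let $P$ be the orthogonal projector onto $\mathbb W=\{QG_{2,f_0}(v):\ell_2(v)=0\}$.
3. Let $v(f)$ solve the linear system
$$\ell_3(v)=1,\qquad PG_{3,f}(v)=0,\tag{5}$$
and put $\Phi(f)=u_0^\top\mathcal T_3v(f)$. Starting from $f^{(0)}=f_0$, iterate $f^{(i+1)}=\Phi(f^{(i)})$.
4. Put $\hat v=v(f^{(T)})$ and $M=\mathcal Y_{4,h'}\times_2(\hat V\hat v)$. Return $\hat a\propto Mf_0$ and $\hat\xi\propto(\hat Uu_0)^\top M$.

We obtain $\hat b$ by exchanging the two tabular modes.

**Initialization and overall algorithm.** Let $\mathcal T$ have whitening $\mathcal W$. The *score* of a unit function $f$ is
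$$\psi(f)=(1-\|\mathcal W\times_3f\|^2)^{1/2}.$$
A *probe* of $\mathcal T$ is the function $\mathcal W\times_1u\times_2z$, where $(u,z)$ is a leading singular pair of $\mathcal W\times_3g$ and $g$ is standard Gaussian in $\mathbb F$.

Probes give only constant accuracy. To improve on this, we shrink the direction of a current approximation, which magnifies the angles around it, and probe again.

**Algorithm 2.** Set $C_1=8R^2$, $\omega=1/(48C_1^2)$, $J=\lceil\log_2(1/h)\rceil$ and $N=\lceil(2r)^{C_0}(t+\log J)\rceil$. Let $\mathcal L_0$ consist of any one unit function in $\mathbb F$. For $i=0,\dots,J-1$, put $\rho=2^{-i}$ and do the following.

1. For each $f\in\mathcal L_i$, let $Lx=x-(1-\rho)\langle x,f\rangle f$. Draw $N$ independent probes $y$ of $\mathcal T_2\times_3L$, and record each normalized $L^{-1}y$ as a candidate.
2. Keep the candidates whose score for $\mathcal T_2$ is at most $5C_1\omega\rho$. Let $\mathcal L_{i+1}$ be a maximal subset of them with pairwise distances greater than $\rho/4$.
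3. Unless $1\le|\mathcal L_{i+1}|\le r$ and $d_H(\mathcal L_{i+1},\mathcal L_i)\le2\rho$, stop and return $\mathcal L=\mathcal L_i$.

If no round stops, return $\mathcal L=\mathcal L_J$.

The overall procedure runs Algorithm 1 from each member of $\mathcal L$. Given the $L^2$ Gram matrix of the kernel sections, it uses only SVDs and elementary linear algebra. For fixed $R$, its cost is polynomial in $p_1,p_2,n,t,T$ and $\log(1/h)$.

## 4 Statistical Theory

### 4.1 Assumptions

**Assumption 1 (Regularity).** For some $R\ge2$, we have $\|\xi_l\|_{\mathcal H}\le R$ for all $l$, and all $r$ singular values of $A=[a_1,\dots,a_r]$ and $B=[b_1,\dots,b_r]$ lie in $[1/R,R]$.

Independent uniform unit vectors satisfy the second part with high probability for $r\le c(p_1\wedge p_2)$.

**Assumption 2 (Grid).** For some $0<\gamma\le h'$, every fold $j$ and every $f\in\mathcal H$,
$$\big|\|f\|_{I_j}^2-\|f\|^2\big|\le\tfrac12\big(\|f\|^2+\gamma^2\|f\|_{\mathcal H}^2\big).$$

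**Proposition 2.** *For an i.i.d. uniform grid, this inequality holds with probability at least $1-Cn^{-9}$ in each of the following cases:*

*(a) $\gamma=C\zeta_n$, if $\|fg\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|g\|_{\mathcal H}$ for all $f,g\in\mathcal H$, as HSZ assume;*

*(b) $\gamma=C(\log n/n)^\alpha$, if $\mathcal H=W^{\alpha,2}$.*

**Assumption 3 (Signal strength).** $\lambda_{\min}\ge C_0\big(\mathcal E_n+\tau_n\sqrt{p_1+p_2+t}\big)$.

The *resolution* of the procedure is
$$
\delta=h+\frac{\mathcal E_n+\tau_n\sqrt{rD(h)+t}}{\lambda_{\min}} .
$$

### 4.2 Global Convergence

**Theorem 1.** *Let Assumptions 1–3 hold, let $T\ge\log_2\kappa$, and fix $l$ with $\Delta_l\ge C_0\delta$. Choose $f_0\in\mathcal L$ by any rule that does not use the observations in folds 3 and 4. With probability at least $1-Ce^{-t}$, the list $\mathcal L$ has a member within distance $\Delta_l/2$ of $\xi_l$, and if $f_0$ is such a member, then*
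$$
\operatorname{dist}(\hat a,a_l)\le C\Big\{2^{-T}+\frac{\mathcal E_n}{\lambda_l\Delta_l}+\frac{\tau_n}{\lambda_l}\sqrt{p_1+\Gamma_l+t\Delta_l^{-2}}\Big\},\tag{6}
$$
$$
\operatorname{dist}(\hat\xi,\xi_l)\le C\Big\{2^{-T}+h'+\frac{\mathcal E_n+\tau_n\sqrt{D(h')+t}}{\lambda_l}\Big\}.\tag{7}
$$
*The bound (6) also holds for $\operatorname{dist}(\hat b,b_l)$, with $p_2$ in place of $p_1$.*

**Remark 1 (Scope).** Taking $f_0$ nearest to $\xi_l$ shows that one output of the overall procedure satisfies these bounds. The other singular functions may coincide with each other. If every $\Delta_l\ge C_0\delta$, then with probability at least $1-Cre^{-t}$ there are exactly $r$ outputs, one for each component.

**Remark 2 (Growing rank).** In $W^{\alpha,2}$, take $\xi_l\propto1+c(\log r)^{-\alpha}u_l$, where the $u_l$ are well-separated unit combinations of the first $C\log r$ nonconstant cosines. These functions have bounded norm in $\mathcal H$, span $O(\log r)$ dimensions, and have gaps of order $(\log r)^{-\alpha}$. For $t\asymp\log r$, the gap condition requires only $n/\log n\gtrsim\log r$ and $\lambda_{\min}\gtrsim(\log r)^\alpha(\mathcal E_n+\tau_n\sqrt{r\log r})$.

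We next specialize to the setting of HSZ. The numerical conditions below are implied by (2).

**Corollary 1 (Incoherent components).** *Take the random grid and RKHS of Proposition 2(a), with $\|\xi_l\|_{\mathcal H}\le R$. Suppose that*
$$(r-1)\mu\le\tfrac12,\qquad\zeta_n\le c,\qquad\lambda_{\min}\ge C\big\{\mathcal E+\tau\zeta_n+\tau\sqrt{(p_1+p_2)/n}\big\}.$$
*Use $h=h'=\gamma$, $t=\min\{9\log n,p_1,p_2\}$ and $T\ge\log_2\kappa$. With probability at least $1-Cn^{-9}-Ce^{-(p_1\wedge p_2)}$, the outputs can be labelled so that, for all $l$,*
$$
\operatorname{dist}(\hat a_l,a_l)\lesssim2^{-T}+\frac{\mathcal E+\tau\sqrt{p_1/n}}{\lambda_l},\qquad
\operatorname{dist}(\hat\xi_l,\xi_l)\lesssim2^{-T}+\zeta_n+\frac{\mathcal E+\tau\zeta_n}{\lambda_l},
$$
*and the first bound holds for $\hat b_l$ with $p_2$.*

These bandwidths do not depend on $\tau$, $\mathcal E$ or the singular values. Tuning them gives a sharper rate.

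**Corollary 2 (Sobolev space).** *Take the setting of Proposition 2(b), with*
$$h=\gamma\vee(r\tau_n^2/\lambda_{\min}^2)^{\alpha/(2\alpha+1)},\qquad h'=\gamma\vee(\tau_n^2/\lambda_l^2)^{\alpha/(2\alpha+1)}.$$
*Then $\delta\asymp h+(\mathcal E_n+\tau_n\sqrt t)/\lambda_{\min}$, and (7) becomes*
$$
\operatorname{dist}(\hat\xi,\xi_l)\lesssim2^{-T}+\frac{\mathcal E_n+\tau_n\sqrt t}{\lambda_l}+\Big(\frac{\tau^2}{n\lambda_l^2}\Big)^{\alpha/(2\alpha+1)}+\Big(\frac{\log n}n\Big)^\alpha .
$$

Without noise or remainder, the limiting error is $(\log n/n)^\alpha$. The corresponding term in (3) is $\kappa n^{-\alpha/(2\alpha+1)}$.

### 4.3 Initialization

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 returns at most $r$ functions, and with probability at least $1-Ce^{-t}$,*
$$d_H\big(\mathcal L,\{\xi_1,\dots,\xi_r\}\big)\le C\delta .$$

Singular functions thus behave like eigenvalues: they can be located even where the associated vectors are not identifiable. The initialization theorem of HSZ treats $r=1$ with a Gaussian remainder and requires $\lambda\gtrsim\tau(p_1p_2/n)^{1/4}$. For $p_1=p_2$, this exceeds the noise term of Assumption 3 by a factor of order $n^{1/4}$.

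### 4.4 Lower Bounds

Fix a grid satisfying the inequality of Assumption 2, a level $\bar{\mathcal E}\ge0$, and a centre $(\lambda_m,\xi_m)_{m\le r}$ with $\|\xi_m\|_{\mathcal H}\le R/2$ and $r\le p_1\wedge p_2$. Let $\Theta$ consist of the models $(\lambda_m',a_m',b_m',\xi_m',\mathcal Z)$ that satisfy Assumption 1 and
$$
\lambda_m'\in[\lambda_m,2\lambda_m],\qquad\mathcal E_n\le\bar{\mathcal E},\qquad\operatorname{dist}(\xi_1',\xi_1)\le\Delta_1/8,\qquad\xi_m'=\xi_m\ \ (m\ge2).
$$

**Theorem 3.** *Suppose $p_1\ge2$, $\lambda_1\ge\tau_n\sqrt{p_1}$ and $\Delta_1\ge\gamma+(\bar{\mathcal E}+\tau_n\sqrt r)/\lambda_{\min}$.*

*(a) For every estimator $\hat a$ there is a model in $\Theta$ under which, with probability at least $1/4$,*
$$\operatorname{dist}(\hat a,a_1')\ge c\Big\{\frac{\bar{\mathcal E}}{\lambda_1\Delta_1}+\frac{\tau_n}{\lambda_1}\sqrt{p_1+\Gamma_1}\Big\}.$$

*(b) Let $\mathcal H=W^{\alpha,2}$ and $\gamma\asymp(\log n/n)^\alpha$. Suppose also that $\Delta_1\ge(\tau_n/\lambda_1)^{2\alpha/(2\alpha+1)}$ and that some subinterval of length $\log n/(2n)$ contains no grid point. For every estimator $\hat\xi$ there is a model in $\Theta$ under which, with probability at least $1/4$,*
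$$\operatorname{dist}(\hat\xi,\xi_1')\ge c\Big\{\frac{\bar{\mathcal E}}{\lambda_1}+\Big(\frac{\tau^2}{n\lambda_1^2}\Big)^{\alpha/(2\alpha+1)}+\Big(\frac{\log n}n\Big)^\alpha\Big\}.$$

A uniform grid has such an empty interval with probability tending to one (Devroye, 1981).

Suppose the centre meets the conditions of Theorem 1 with $\bar{\mathcal E}$ and $2C_0$ in place of $\mathcal E_n$ and $C_0$. Then that theorem applies throughout $\Theta$, with $f_0$ the member of $\mathcal L$ nearest to the known centre $\xi_1$. For constant $t$ and large $T$, the bounds in (6) and Corollary 2 are therefore minimax optimal conditionally on the grid. The bound in (a) is of constant order when $\lambda_1\asymp\bar{\mathcal E}+\tau_n\sqrt{p_1}$, so Assumption 3 also has the optimal order.

## 5 Discussion

The error rates are sharp, but the gap condition may not be. With comparable singular values and gaps, Theorem 3 gives a constant error at $\Delta_l\asymp\tau_n\sqrt r/\lambda_l$. Our sufficient condition has an extra factor $\sqrt{D(h)}$, with $h\asymp\Delta_l$. This factor is bounded under the assumptions of HSZ. We do not know whether a polynomial-time method can avoid it in general.

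The number of probes is polynomial in $r$, with an exponent that depends on $R$ and is large in our proof. We make no claim about practical running time. The bandwidths in Corollary 2 require the signal-to-noise ratios up to constants, and choosing them adaptively is a natural next step.

# Supplement

## A Proofs

### A.1 Proof of Proposition 1

Let $\Xi$ be the Gram matrix. By Cauchy–Schwarz in the eigenbasis,
$$1=\|\xi_l\|^4\le\|\xi_l\|_{\mathcal H}^2\sum_k\mu_k\langle\xi_l,\phi_k\rangle^2.$$
Summing over $l$ and using $\sum_l\langle\xi_l,\phi_k\rangle^2\le\|\Xi\|$ gives $r\le R^2\|\Xi\|$. Finally, $\|\Xi\|\le1+(r-1)\mu$. ∎

### A.2 The Compressed Tensors

By Lemma 1, each smoothed $\xi_l$ is within $1/2$ of $\xi_l$. Let $\mathcal N_1$ be the part of $\mathcal Y_{1,h_0}$ that comes from $\mathcal Z+\varepsilon$. Since $D(h_0)\le16R^2$, Lemma 2 and Assumption 3 give $\|\mathcal N_1\|_\diamond\le\lambda_{\min}/(8R^2)$ with probability at least $1-2e^{-t}$.

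For a unit vector $u$ orthogonal to the columns of $\hat U$, Weyl's inequality gives $\|\mathcal Y_{1,h_0}\times_1u\|_{\rm F}\le\|\mathcal N_1\|_\diamond$. Applying (4) to the signal, we get
$$\frac{\lambda_{\min}}{2R}\|A^\top u\|\le2\|\mathcal N_1\|_\diamond,\qquad\text{so}\qquad\|A^\top u\|\le\frac1{2R}.$$
The same argument applies to $B$. Hence the matrices with columns $\tilde a_m=\hat U^\top a_m$ and $\tilde b_m=\hat V^\top b_m$ have singular values in $[1/(2R),R]$.

Now apply Lemmas 1 and 2 conditionally on fold 1. With probability at least $1-Ce^{-t}$, for $j=2,3$,
$$
\mathcal T_j=\sum_m\lambda_m\tilde a_m\circ\tilde b_m\circ\xi_{jm}+\mathcal N_j,\qquad\|\xi_{jm}-\xi_m\|\le Ch,\qquad\|\mathcal N_j\|_\diamond\le\eta:=C\delta\lambda_{\min},\tag{8}
$$
where $\xi_{jm}=S_{j,h}\xi_m$. The deterministic estimates in the next two proofs hold on this event.

### A.3 Proof of Theorem 1

Take $l=1$, and write $\Delta=\Delta_1$ and $q=\delta/\Delta\le1/C_0$. Terms with a factor $C\sqrt q$ will be absorbed by taking $C_0$ large.

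Theorem 2 is proved independently in Section A.4. It shows that $\mathcal L$ has a member within $C\delta$ of $\xi_1$, and that every member within $\Delta/2$ of $\xi_1$ is within $C\delta$ of it. Condition on folds 1 and 2 and on $f_0$. After changing the signs of $a_1$ and $\xi_1$ if necessary, $\|f_0-\xi_1\|\le C\delta$.

**Step 1: the instruments.** For $v\in\mathbb R^r$ define
$$
\pi_m(v)=\lambda_m\langle\tilde b_m,v\rangle,\qquad\pi_-(v)=(\pi_m(v))_{m\ge2},\qquad|v|_*^2=\sum_{m\ge2}\Delta_{1m}^2\pi_m(v)^2,
$$
$$
G_*(v)=\sum_{m\ge2}\pi_m(v)\,\tilde a_m\circ(\xi_m-\langle\xi_m,\xi_1\rangle\xi_1).
$$
Then $\|v\|\le2R\|\pi(v)\|/\lambda_{\min}$, $\|\pi_-(v)\|\le|v|_*/\Delta$ and $\|G_*(v)\|_{\rm F}\asymp|v|_*$. By (4) and (8), for $\|f-f_0\|\le1$,
$$
\Big\|\mathcal T_jv-\sum_m\pi_m(v)\tilde a_m\circ\xi_m\Big\|_{\rm F}\le C\delta\|\pi(v)\|,\qquad
\|G_{j,f}(v)-G_*(v)\|_{\rm F}\le C(\delta+\|f-f_0\|)\|\pi(v)\|.\tag{9}
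$$

The vector $u_0$ is proportional to $(\mathcal T_2v)f_0$, where $v$ minimizes $\|G_{2,f_0}(v)\|_{\rm F}/\|\mathcal T_2v\|_{\rm F}$. The minimum equals $\psi(f_0)$, which is at most $C\delta$ by Lemma 3(a). Scale $v$ so that $\|\pi(v)\|=1$. Then (9) gives $|v|_*\le C\delta$, hence $\|\pi_-(v)\|\le Cq$ and $(\mathcal T_2v)f_0=\pi_1(v)\tilde a_1+O(q)$. Therefore
$$\operatorname{dist}(u_0,\tilde a_1)\le Cq,\qquad\|Q\tilde a_1\|\le Cq,\qquad|\langle u_0,\tilde a_1\rangle|\ge c.$$

For every $v$, (9) also gives
$$
\ell_j(v)=\pi_1(v)\langle u_0,\tilde a_1\rangle+O\big(\|\pi_-(v)\|+\delta\|\pi(v)\|\big).\tag{10}
$$
On $\ker\ell_j$ we thus have $\|\pi(v)\|\le C\|\pi_-(v)\|\le C|v|_*/\Delta$. In particular, $\pi_-$ maps this kernel bijectively onto $\mathbb R^{r-1}$.

We claim that
$$
\dim\mathbb W=r-1,\qquad\|PG_*(v)\|_{\rm F}\ge c|v|_*\quad\text{for all }v.\tag{11}
$$
The projections of $\tilde a_2,\dots,\tilde a_r$ onto $\tilde a_1^\perp$ have least singular value at least $1/(2R)$. The projector $Q$ differs from the projector onto $\tilde a_1^\perp$ by at most $Cq$. So (4) gives $\|QG_*(v)\|_{\rm F}\ge c|v|_*$.

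Since $G_*(v)$ depends only on $\pi_-(v)$, we may take $v\in\ker\ell_2$. By (9), the element $QG_{2,f_0}(v)$ of $\mathbb W$ is then within $Cq|v|_*$ of $QG_*(v)$. Together with $PQ=P$, this proves (11).

**Step 2: contraction.** Let
$$\mathcal B=\{f\in\mathbb F:\langle f,f_0\rangle=1,\ \|f-f_0\|\le\sqrt q\,\Delta\}.$$
For $f\in\mathcal B$, (9) and (11) give
$$\|PG_{3,f}(v)\|_{\rm F}\ge c|v|_*-C(\delta+\|f-f_0\|)\|\pi(v)\|.$$
On $\ker\ell_3$, the right side is at least $c|v|_*$. The $r$ equations (5) therefore have a unique solution. The same inequality shows that the solution has $\|\pi_-\|\le C\sqrt q\|\pi\|$. With (10), we obtain
$$
|\pi_1(v(f))|\asymp1,\qquad\|\pi_-(v(f))\|\le C\sqrt q,\qquad|v(f)|_*\le C(\delta+\|f-f_0\|).\tag{12}
$$

For $f,f'\in\mathcal B$, the vector $e=v(f)-v(f')$ lies in $\ker\ell_3$ and satisfies
$$PG_{3,f}(e)=P\big[\{(\mathcal T_3v(f'))f_0\}\circ(f-f')\big].$$
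By (9) and (12), $\|Q(\mathcal T_3v(f'))f_0\|\le C\sqrt q$. Hence $|e|_*\le C\sqrt q\|f-f'\|$. It follows that
$$\|\Phi(f)-\Phi(f')\|=\|u_0^\top G_{3,f_0}(e)\|\le C|e|_*\le\tfrac12\|f-f'\|.$$
Also $\langle\Phi(f),f_0\rangle=1$, and
$$\|\Phi(f_0)-f_0\|=\|u_0^\top G_{3,f_0}(v(f_0))\|\le C\delta\le\tfrac12\sqrt q\,\Delta.$$
Thus $\Phi$ is a contraction of $\mathcal B$ into itself. Let $f_\infty$ be its fixed point and $v_\infty=v(f_\infty)$. The bound on $e$ gives
$$
\|\pi(\hat v-v_\infty)\|\le C|\hat v-v_\infty|_*/\Delta\le2^{-T}.\tag{13}
$$

**Step 3: linearization at the truth.** Define $v^\circ$ by $\pi(v^\circ)=(1,0,\dots,0)$, so that $\|v^\circ\|\le2R/\lambda_1$. Put $f^\circ=\xi_{31}/\langle\xi_{31},f_0\rangle$ and $G=G_{3,f^\circ}$. Then $\|f^\circ-f_0\|\le C\delta$, and $G$ cancels the first component exactly:
$$
G(v)=\sum_{m\ge2}\pi_m(v)\tilde a_m\circ(\xi_{3m}-\langle\xi_{3m},f_0\rangle f^\circ)+\mathcal N_3v-\{(\mathcal N_3v)f_0\}\circ f^\circ.\tag{14}
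$$
In particular, $\|G(v^\circ)\|_{\rm F}\le C\eta/\lambda_1$. For $z\perp v^\circ$ we have $\|z\|\le\|z-\pi_1(z)v^\circ\|$. Consequently,
$$
\|z\|\le C\|\pi_-(z)\|/\lambda_{\min},\qquad\|G(z)-G_*(z)\|_{\rm F}\le Cq|z|_*.\tag{15}
$$

Let $\Pi$ be the orthogonal projector onto $\mathbb V=\mathbb W\oplus(u_0\circ f_0^\perp)$, where the complement is taken in $\mathbb F$. For $z\perp v^\circ$ and $g\in f_0^\perp$, put
$$\mathcal J(z,g)=\Pi[G(z)-\tilde a_1\circ g].$$
By (11) and (15), its component in $\mathbb W$ has norm at least $c|z|_*-Cq\|g\|$. Its other component is $u_0\circ\{u_0^\top G(z)-\langle u_0,\tilde a_1\rangle g\}$, which has norm at least $c\|g\|-C|z|_*$. Hence
$$
\|\mathcal J(z,g)\|_{\rm F}\ge c(|z|_*+\|g\|).\tag{16}
$$
Counting dimensions shows that $\mathcal J$ is a bijection onto $\mathbb V$.

From now on, let $\sigma,z,w,g$ be defined by
$$v_\infty=\sigma v^\circ+z\ \ (z\perp v^\circ),\qquad(\mathcal T_3v_\infty)f_0=\beta(\tilde a_1+w),\qquad g=\beta(f_\infty-f^\circ),$$
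where $\beta=\pi_1(v_\infty)\langle\xi_{31},f_0\rangle$. By (8), (12) and (15),
$$
|\beta|\asymp1,\qquad\|w\|\le C\sqrt q,\qquad\|w\|\le C\|\pi_-(z)\|+C|\sigma|\,\|(\mathcal N_3v^\circ)f_0\|.\tag{17}
$$
The fixed-point equations imply $\Pi G_{3,f_\infty}(v_\infty)=0$, that is,
$$
\mathcal J(z,g)=-\sigma\Pi G(v^\circ)+\Pi(w\circ g).\tag{18}
$$
Using (16) and absorbing the last term gives $|z|_*+\|g\|\le C|\sigma|\eta/\lambda_1$. By (15), $|\pi_1(z)|\le\lambda_1\|z\|\le Cq|\sigma|$. Since $\pi_1(v_\infty)=\sigma+\pi_1(z)$, we conclude that
$$
|\sigma|\asymp1,\qquad\|v_\infty\|\le C/\lambda_1,\qquad\|g\|\le C\delta.\tag{19}
$$
With $(z_0,g_0)=-\mathcal J^{-1}\Pi G(v^\circ)$, equation (18) also gives
$$
|z-\sigma z_0|_*+\|g-\sigma g_0\|\le C\|w\|\|g\|.\tag{20}
$$

**Step 4: the linear term.** Equip $(v^\circ)^\perp$ with the Hilbert norm $|\cdot|_*$, and consider three linear maps on it.

- The map $\pi_-$ has operator norm at most $1/\Delta$ and Hilbert–Schmidt norm $\sqrt{\Gamma_1}$.
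- The map $u_0^\top G_*$ has squared Hilbert–Schmidt norm $\sum_{m\ge2}\langle u_0,\tilde a_m\rangle^2\le R^2$.
- The map $u_0^\top G$ has Hilbert–Schmidt norm at most $C$. Indeed, the signal part of (14) has squared norm at most $\sum_{m\ge2}\langle u_0,\tilde a_m\rangle^2(1+Cq)^2$. By (15), the noise part has norm at most $C\|\mathcal N_3\times_1u_0\|_{\rm F}/(\lambda_{\min}\Delta)\le Cq$.

These maps and $\mathcal J$ depend on fold 3 only through the restriction of $\mathcal N_3$ to $(v^\circ)^\perp$. By Gaussian rotation invariance, this restriction is independent of $\mathcal N_3v^\circ$. The event that (16) and the three norm bounds hold is determined by the restriction, and it contains the event (8). We condition on any value of the restriction in this larger event.

By (14) and Lemma 1, $z_0$ is now the sum of a fixed vector of norm at most $C\mathcal E_n/\lambda_1$ and a centred Gaussian vector with covariance at most $C\tau_n^2\lambda_1^{-2}I$. So for each of the three maps $F$, inequality (23) gives, with probability at least $1-e^{-t}$,
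$$
\|Fz_0\|\le C\big\{\|F\|(\mathcal E_n+\tau_n\sqrt t)+\tau_n\|F\|_{\rm F}\big\}/\lambda_1 .
$$
We intersect these events with (8) and with the events of Lemma 2 for $u_0,v^\circ,f_0$.

Put $\varrho=(\mathcal E_n+\tau_n\sqrt{D(h)+t})/\lambda_1$. The definition of $(z_0,g_0)$ gives
$$\langle u_0,\tilde a_1\rangle g_0=u_0^\top G(z_0)+u_0^\top G(v^\circ),$$
so $\|g_0\|\le C\varrho$. By (17) and (20), $\|g\|\le C\varrho$, and then
$$
\|u_0^\top G_*(v_\infty)\|=\|u_0^\top G_*(z)\|\le C\varrho.\tag{21}
$$
Next, (19) and (20) give $\|\pi_-(z)\|\le C\|\pi_-(z_0)\|+Cq\|w\|$. Insert the last bound of (17), absorb the multiple of $\|\pi_-(z)\|$, and use Lemma 2. This yields
$$
\|\pi_-(v_\infty)\|\le\frac C{\lambda_1}\Big\{\frac{\mathcal E_n+\tau_n\sqrt t}\Delta+\tau_n\sqrt{\Gamma_1+r}\Big\}.\tag{22}
$$

**Step 5: the output.** By (13), (19) and $T\ge\log_2\kappa$, we have $\|\hat v\|\le C/\lambda_1$. Write $S=S_{4,h'}$, so that
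$$M=\sum_m\pi_m(\hat v)\,a_m\circ S\xi_m+\mathcal N_4\hat v.$$
Lemma 2 applies to the last term conditionally on the first three folds and the probes.

In the signal part of $Mf_0$, the coefficient of $a_1$ is $\pi_1(\hat v)\langle S\xi_1,f_0\rangle$, which has absolute value at least $c$. The remaining terms of $Mf_0$ have norm at most
$$C\|\pi_-(\hat v)\|+C(\mathcal E_n+\tau_n\sqrt{p_1+t})/\lambda_1.$$
Now (13), (22) and $r\le p_1$ prove (6). The argument for $\hat b$ is symmetric.

The signal part of $(\hat Uu_0)^\top M$ is $S\varphi$, where $\varphi=\sum_m\pi_m(\hat v)\langle u_0,\tilde a_m\rangle\xi_m$. Cauchy–Schwarz gives $\|\varphi\|_{\mathcal H}\le R^2\|\pi(\hat v)\|\le C$, so $\|S\varphi-\varphi\|\le Ch'$. Moreover,
$$\varphi=\langle\varphi,\xi_1\rangle\xi_1+u_0^\top G_*(\hat v),$$
and $|\langle\varphi,\xi_1\rangle|\ge c$ by (12). The noise part has norm at most $C(\mathcal E_n+\tau_n\sqrt{D(h')+t})/\lambda_1$. Combining these facts with (13), (21) and $D(h)\le D(h')$ proves (7). ∎

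### A.4 Proof of Theorem 2

We may assume that $\delta$ is small, since all distances are at most one. Put $x_l=\lambda_l\xi_{2l}$ and $\mathcal X=\{x_1,\dots,x_r\}$. By (8), $\mathcal T_2$ has noise level $\theta=C\delta$ in the sense of Lemma 3.

Consider a round with $d_H(\mathcal L_i,\mathcal X)\le\rho$ and $\theta\le\omega\rho/(2C_1)$. The first condition always holds at $i=0$. Fix $l$, put $x=x_l/\|x_l\|$, and choose $f\in\mathcal L_i$ with $\operatorname{dist}(f,x)\le\rho$.

The associated map $L$ has singular values in $[\rho,1]$. Thus $\mathcal T_2\times_3L$ has third factors $Lx_m$ and noise level $\theta/\rho$. By Lemma 3(b) and the choice of $N$, some probe $y$ satisfies $\operatorname{dist}(y,Lx)\le\omega$, except with conditional probability at most $e^{-t}/(rJ)$.

Since $\|Lx\|\le\sqrt2\rho$, a multiple of this probe equals $Lx+e$ with $\|e\|\le\sqrt2\omega\rho$. Write $e=\beta f+e'$ with $e'\perp f$. The candidate is proportional to $x+(\beta/\rho)f+e'$. This function has norm at least $1/2$, and its component orthogonal to $x$ has norm at most $|\beta|+\|e'\|\le2\omega\rho$. The candidate is therefore within $4\omega\rho$ of $x$.

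By Lemma 3(a), its score is at most $5C_1\omega\rho$, so it is kept. Conversely, every kept candidate is within $6C_1^2\omega\rho=\rho/8$ of $\mathcal X$. Two members of $\mathcal L_{i+1}$ cannot both be this close to the same $x_m$, so $|\mathcal L_{i+1}|\le r$. By maximality, each $x_l$ is within $\rho/4+4\omega\rho\le\rho/2$ of $\mathcal L_{i+1}$. Hence $d_H(\mathcal L_{i+1},\mathcal X)\le\rho/2$, and the round does not stop.

Let $i_*$ be the first index with $i_*=J$ or $\theta>\omega2^{-i_*}/(2C_1)$. Then $2^{-i_*}\le h+C\theta\le C\delta$. By induction and a union bound, with probability at least $1-e^{-t}$ the algorithm reaches $\mathcal L_{i_*}$ and $d_H(\mathcal L_{i_*},\mathcal X)\le2^{-i_*}$. The stopping rule allows later rounds to move the list by at most $\sum_{i\ge i_*}2^{1-i}=4\cdot2^{-i_*}$. Finally, $\operatorname{dist}(x_l,\xi_l)\le Ch$. ∎

### A.5 Proof of Theorem 3

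It suffices to prove a lower bound for each summand separately. We perturb the model with $a_m=e_m$, $b_m=e_m$ and $\mathcal Z=0$, where the $e_m$ are coordinate vectors. Normalizing factors are absorbed into the singular values. Below, $c_*>0$ is a small constant.

**(a)** For $w\in\mathbb R^{p_1}$ with $w_1=0$, replace $a_1$ by $e_1+w$. For $2\le m\le r$, replace $b_m$ by $e_m-w_m(\lambda_1/\lambda_m)\langle\xi_1,\xi_m\rangle e_1$. The signal changes by exactly
$$
\lambda_1\sum_{m=2}^{p_1}w_m\,e_m\circ e_1\circ g_m,\qquad g_m=\begin{cases}\xi_1-\langle\xi_1,\xi_m\rangle\xi_m,&m\le r,\\ \xi_1,&m>r.\end{cases}
$$
The model belongs to $\Theta$ if $\|w\|$ and $(\lambda_1/\lambda_{\min})\|(w_2,\dots,w_r)\|$ are at most $1/10$. The norm $\|g_m\|$ equals $\Delta_{1m}$ for $m\le r$ and $1$ otherwise. Since $\gamma\le\Delta_1$, Assumption 2 gives $\|g_m\|_{I_j}\le C\|g_m\|$.

First take $w_m=\pm c_*\tau_n/(\lambda_1\|g_m\|)$ for all $m\ge2$. The hypotheses put all these models in $\Theta$. Changing one sign gives Kullback–Leibler divergence at most $Cc_*^2$. Also
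$$\|w\|^2=c_*^2\tau_n^2\lambda_1^{-2}(p_1-r+\Gamma_1)\asymp\tau_n^2\lambda_1^{-2}(p_1+\Gamma_1),$$
because $\Gamma_1\ge r-1$ and $p_1\ge2$. Lemma 4 gives the second summand.

Next choose $m$ with $\|g_m\|=\Delta_1$, and take $w=\pm c_*\bar{\mathcal E}(\lambda_1\Delta_1)^{-1}e_m$. Let $\mathcal Z$ be the negative of the change in the signal, so that $\mathcal E_n\le Cc_*\bar{\mathcal E}$. The two models lie in $\Theta$ and give identically distributed data. Lemma 4 gives the first summand.

**(b)** Replace $\xi_1$ by $\xi_1+u$ with $u\perp\xi_1$. The model lies in $\Theta$ if $\|u\|_{\mathcal H}\le1$ and $\|u\|\le\Delta_1/8$. Each choice below meets these conditions for small $c_*$.

The span of $\cos(k\pi s)$, $0\le k\le d$, contains orthonormal functions $\varphi_1,\dots,\varphi_d$ orthogonal to $\xi_1$. On this span, $\|u\|_{\mathcal H}\le Cd^\alpha\|u\|$.

For the first summand, take $d=1$ and $u=\pm c_*(\bar{\mathcal E}/\lambda_1)\varphi_1$, and cancel the change by $\mathcal Z$.

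For the second, put $\rho=(\tau_n/\lambda_1)^{2\alpha/(2\alpha+1)}$. We may assume $\rho\ge\gamma$, since otherwise the third summand dominates. Take $d=\lceil\rho^{-1/\alpha}\rceil$ and $u=c_*(\tau_n/\lambda_1)\sum_k\pm\varphi_k$. Then $\|u\|\asymp c_*\rho$ and $\|u\|_{\mathcal H}\le Cc_*$. Assumption 2 gives $\|\varphi_k\|_{I_j}\le C$, so changing one sign gives divergence at most $Cc_*^2$.

For the third, place two smooth bumps on the two halves of the empty interval. Some unit combination $\varphi$ of them is orthogonal to $\xi_1$, and $\|\varphi\|_{\mathcal H}\le C(n/\log n)^\alpha$. The choices $u=\pm c_*(\log n/n)^\alpha\varphi$ give identically distributed data.

Lemma 4 completes each of the three cases. ∎

### A.6 Additional Proofs

*Proof of Proposition 2.* The inequality is trivial when $\gamma\ge2$, because $\|f\|_\infty\le\|f\|_{\mathcal H}$.

(a) Lemma 5 of HSZ states the following for $m$ uniform points with $\zeta_m<1$. With probability at least $1-Cm^{-9}$, the empirical and population squared norms of every $f\in\mathcal H$ differ by at most $C\|f\|_{\mathcal H}(\zeta_m\|f\|+\zeta_m^2\|f\|_{\mathcal H})$. Apply this to each fold, note that $\zeta_{n/4}\le2\zeta_n$, and use the arithmetic–geometric mean inequality.

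(b) Divide $[0,1]$ into $m=\lfloor cn/\log n\rfloor$ equal bins. On each bin, the orthonormal polynomials of degree less than $\alpha$ are bounded by $C\sqrt m$. Bernstein's inequality and a union bound show that, with probability at least $1-Cn^{-9}$, their empirical Gram matrices in all bins and folds are within $1/8$ of the identity. Hence $|\|p\|_{I_j}^2-\|p\|^2|\le\|p\|^2/8$ for every piecewise polynomial $p$ of this degree, and each bin has empirical mass at most $2/m$.

Let $p$ be the piecewise Taylor polynomial of $f$. On each bin,
$$\sup|f-p|^2\le Cm^{1-2\alpha}\int_{\rm bin}|f^{(\alpha)}|^2.$$
Thus $\|f-p\|+\|f-p\|_{I_j}\le Cm^{-\alpha}\|f\|_{\mathcal H}$. The claim follows by expanding the squares. ∎

*Proof of Corollary 1.* Proposition 1 gives $r\le C$. Gershgorin's theorem gives Assumption 1. Also $\Delta_l\ge1/2$ and $\Gamma_l\le C$. The definition of $\zeta_n$ at $x=\zeta_n$ gives
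$$D(h)\le\zeta_n^{-2}\sum_k\mu_k\wedge\zeta_n^2\le4n\zeta_n^2,$$
and $t\le9n\zeta_n^2$. So Assumption 3 holds and $\delta\le C\{\zeta_n+(\mathcal E+\tau\zeta_n)/\lambda_{\min}\}\le1/(2C_0)$. Apply Proposition 2(a) and Theorem 1 to each $l$. ∎

*Proof of Corollary 2.* Substitute $D(h)\asymp h^{-1/\alpha}$ in the definition of $\delta$ and in (7). ∎

## B Technical Lemmas

**Lemma 1.** *Under Assumption 2, let $S=S_{j,h}$ for any $h\ge\gamma$. Then $\|Sy\|\le\sqrt2\|y\|_{I_j}$ and $\|Sf-f\|\le\sqrt2h\|f\|_{\mathcal H}$. If $y\sim N(0,\tau^2I)$, the covariance of $Sy$ in $L^2$ has norm at most $8\tau_n^2$ and trace at most $8\tau_n^2D(h)$.*

*Proof.* Let $E$ be the sampling operator from $\mathcal H$ to the space with norm $\|\cdot\|_{I_j}$. Define $\Lambda$ on $\mathcal H$ by $\langle f,\Lambda f\rangle_{\mathcal H}=\|f\|^2$, and put $\Omega=E^*E+h^2$. Then $S=\Omega^{-1}E^*$, and Assumption 2 gives $\Lambda+h^2\preceq2\Omega$. Therefore
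$$\|Sy\|^2\le2\langle y,E\Omega^{-1}E^*y\rangle_{I_j}\le2\|y\|_{I_j}^2.$$
Since $Sf-f=-h^2\Omega^{-1}f$,
$$\|Sf-f\|^2\le2h^4\langle f,\Omega^{-1}f\rangle_{\mathcal H}\le2h^2\|f\|_{\mathcal H}^2.$$
The squared Hilbert–Schmidt norm of $S$ as a map into $L^2$ is
$$\operatorname{tr}(\Lambda\Omega^{-1}E^*E\Omega^{-1})\le\operatorname{tr}(\Lambda\Omega^{-1})\le2D(h).$$
Finally, $y$ has covariance $4\tau_n^2I$ with respect to $\|\cdot\|_{I_j}$. ∎

We use the following consequence of Chevet's inequality and Gaussian concentration (Vershynin, 2018, Sections 8.7 and 5.2). A matrix $X$ with $d$ independent $N(0,\Sigma)$ rows satisfies, with probability at least $1-e^{-t}$,
$$
\|X\|\le C\big\{\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|(d+t)}\big\}.\tag{23}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Form $\mathcal N$ by smoothing $\mathcal Z+\varepsilon$ on one fold with any bandwidth $h\in[\gamma,h_0]$, and projecting the tabular modes onto fixed subspaces of dimensions $d_1,d_2$. For fixed unit $u,v,f$, each of the following holds with probability at least $1-2e^{-t}$:*
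$$\|\mathcal N\|_\diamond\lesssim\mathcal E_n+\tau_n\sqrt{(d_1+d_2)D(h)+t},$$
$$\|u^\top\mathcal Nv\|\lesssim\mathcal E_n+\tau_n\sqrt{D(h)+t},\qquad\|(\mathcal Nv)f\|\lesssim\mathcal E_n+\tau_n\sqrt{d_1+t}.$$

*Proof.* By Lemma 1, the part coming from $\mathcal Z$ has $\diamond$-norm at most $\sqrt2\mathcal E_n$. The Gaussian part has independent fibres with the covariance described in Lemma 1. Apply (23) to its two matricizations and to the two contractions. To simplify the first bound, note that $1=\|\xi_1\|^2\le\mu_1R^2$ implies $D(h)\ge1/2$. ∎

**Lemma 3.** *Let $\mathcal T=\sum_l\tilde a_l\circ\tilde b_l\circ x_l+\mathcal N\in\mathbb R^r\otimes\mathbb R^r\otimes\mathbb F$, where both tabular factor matrices have singular values in $[1/(2R),R]$ and all $x_l\ne0$. Suppose $\mathcal T$ has noise level $\theta\le1/C_1$, meaning that $\|\mathcal N\|_\diamond\le\theta\min_l\|x_l\|$.*

*(a) For unit $f$, put $d(f)=\min_l\operatorname{dist}(f,x_l)$. Then $\psi(f)\le C_1(d(f)+\theta)$ and $d(f)\le C_1(\psi(f)+\theta)$.*

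*(b) If $\theta\le\omega/(2C_1)$, then for each $l$ a probe is within distance $\omega$ of $x_l$ with probability at least $(2r)^{-C}$.*

*Proof.* Put $\nu(v)^2=\sum_l\|x_l\|^2\langle\tilde b_l,v\rangle^2$. Then $\nu(v)\ge\min_l\|x_l\|\,\|v\|/(2R)$, so $\|\mathcal Nv\|_{\rm F}\le2R\theta\nu(v)$. By (4),
$$
\nu(v)/(4R)\le\|\mathcal Tv\|_{\rm F}\le2R\nu(v).\tag{24}
$$

(a) Since $\|\mathcal Wz\|_{\rm F}=\|z\|$ for all $z$,
$$\psi(f)=\min_{v\ne0}\frac{\|\mathcal Tv-\{(\mathcal Tv)f\}\circ f\|_{\rm F}}{\|\mathcal Tv\|_{\rm F}}.$$
By (4), the numerator is always at least $\{d(f)/(2R)-2R\theta\}\nu(v)$. If $x_l$ attains $d(f)$ and $v\perp\tilde b_m$ for all $m\ne l$, the numerator is at most $\{Rd(f)+2R\theta\}\nu(v)$. Both claims follow from (24).

(b) By (24), the matrix with columns $\|x_l\|\Sigma^{-1/2}\tilde b_l$ has norm at most $4R$, and $\|\Sigma^{-1/2}\|\le C_1/\min_l\|x_l\|$. For unit $u$, (4) then gives $\|\mathcal W\times_1u\|_{\rm F}\le4R^2+1$. Hence $\|\mathcal W\|_\diamond\le5R^2$.

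Put $x=x_l/\|x_l\|$ and write $g=g_1x+g'$ with $g'\perp x$. For $r\times r$ matrices $W_k$ and independent standard normals $\chi_k$, Theorem 4.1.1 of Tropp (2015) states that
$$\mathbb E\Big\|\sum_k\chi_kW_k\Big\|\le\Big\{2\log(2r)\Big(\Big\|\sum_kW_kW_k^\top\Big\|\vee\Big\|\sum_kW_k^\top W_k\Big\|\Big)\Big\}^{1/2}.$$
Thus $\mathbb E\|\mathcal W\times_3g'\|\le b:=5R^2\sqrt{2\log(2r)}$. By Markov's inequality, independence and the Gaussian tail lower bound, the event
$$\|\mathcal W\times_3g'\|\le2b,\qquad g_1\ge16b/\omega^2$$
has probability at least $(2r)^{-C}$. On this event the probe $y$ satisfies
$$g_1\langle y,x\rangle\ge\|\mathcal W\times_3g\|-2b\ge g_1\|\mathcal W\times_3x\|-4b.$$
Part (a) gives $\psi(x)\le\omega/2$, so $\langle y,x\rangle\ge1-\omega^2/2$. Since $\|y\|\le1$, it follows that $\operatorname{dist}(y,x)\le\omega$. ∎

**Lemma 4 (Assouad's argument).** *Let $x,\varphi_1,\dots,\varphi_d$ be orthonormal, and let $w\in\mathbb R^d$ have $\|w\|\le1/2$. Consider models indexed by $\varsigma\in\{\pm1\}^d$ with targets $x_\varsigma=x+\sum_k\varsigma_kw_k\varphi_k$. Suppose that models differing in one sign have Kullback–Leibler divergence at most $1/8$. Then for every estimator $\hat x$ there is a $\varsigma$ under which $\operatorname{dist}(\hat x,x_\varsigma)\ge\|w\|/4$ with probability at least $1/4$.*

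*Proof.* For $u,u'\perp x$, the parallelogram spanned by $x+u$ and $x+u'$ has area at least $\|u-u'\|$. Hence $\operatorname{dist}(x_\varsigma,x_{\varsigma'})\ge\frac45\|x_\varsigma-x_{\varsigma'}\|$.

Let $x_{\hat\varsigma}$ be the target nearest to $\hat x$, and put $X=\sum_kw_k^2\mathbf 1\{\hat\varsigma_k\ne\varsigma_k\}$. The triangle inequality gives $\operatorname{dist}(\hat x,x_\varsigma)\ge\frac45\sqrt X$.

Take $\varsigma$ uniform. By Pinsker's inequality, neighbouring models have total variation distance at most $1/4$, so each sign is wrong with probability at least $3/8$. Thus $\mathbb EX\ge3\|w\|^2/8$. Since $X\le\|w\|^2$, the event $X\ge\|w\|^2/8$ has probability at least $1/4$, and on it the error is at least $\|w\|/4$. ∎
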